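# Optimal Robustness for Learning-Augmented Skip List Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study skip list networks whose nodes choose their heights from untrusted predictions about a pairwise demand. The LASLiN algorithm of Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid is $O(1)$-consistent and $O(\log^2 n)$-robust, and its maximum degree is $O(\log^2 n)$ with high probability. In the same model and for any fixed $\varepsilon>0$, we obtain $(1+\varepsilon)$-consistency, $O(\log n)$-robustness and worst-case degree $O(\log n)$. No skip list network is asymptotically more robust. We also prove that the cost grows at most linearly with the prediction error.

We then give tight trade-offs between consistency and robustness against optima of every height from $\ln n$ to $n$. For example, against the unrestricted optimum, the best robustness at consistency $\alpha\in(2k-1,2k+1)$ is $\Theta(n^{1/k})$.

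## 1 Introduction

An overlay network should offer short routes while keeping degrees small. If its traffic can be forecast, it should also place frequent partners close together, without suffering much when the forecast is wrong.

Dallot et al. [1] formalized this goal for *skip list networks* (SLNs), where the topology is determined by one height per node. Their algorithm LASLiN adds a uniform number from $(0,1)$ to a predicted height in $\{1,\dots,\lceil\ln n\rceil\}$. Its guarantees on route length and degree under bad predictions are a logarithmic factor worse than those of a network that ignores predictions. We remove this factor from both.

### 1.1 Our Setup

**Prediction Model.** As in [1], a node receives one integer prediction and fixes its height before joining the network. It uses private coins and does not communicate. Predictions may be adversarial, but they do not depend on the coins.

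**Consistency, Robustness, and Smoothness.** These three metrics compare the cost with a static optimum under ideal, arbitrary and approximately correct predictions, respectively. We make the height $H$ of that optimum explicit. The consistency proof in [1] compares LASLiN with the predicted network, so it establishes consistency (with constant 1) for $H=\lceil\ln n\rceil$. Our lower bounds show that a height restriction is necessary for such a result.

### 1.2 Contributions

Our main result (Theorem 6) concerns an algorithm that we call BLiN, for Biased skip List Network. For $H=\lceil\ln n\rceil$ and fixed $\varepsilon>0$, it compares with LASLiN as follows.

| | LASLiN [1] | BLiN |
|---|---|---|
| Number of prediction values | $O(\log n)$ | $O(\log n)$ |
| Consistency | $1$ | $1+\varepsilon$ |
| Robustness | $O(\log^2 n)$ | $O(\log n)$, optimal |
| Maximum degree | $O(\log^2 n)$ w.h.p. | $O(\log n)$ always |
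| Cost ratio at prediction error $\eta$ | no error-dependent bound | $1+\varepsilon+13\eta$ |

Second, we show that the $\varepsilon$ cannot be avoided. When nodes draw their heights independently from their predictions alone, the best robustness at consistency $1+\varepsilon$ is $\Theta(H\log(2\min\{1/\varepsilon,n/H\}))$. For $H=\lceil \ln n\rceil$, exact consistency thus forces robustness $\Omega(\log^2 n)$.

Third, for every $\ln n\le H\le n$ and every constant consistency $\alpha>1$ other than the odd integers, we determine the best robustness up to a constant factor (Theorem 7). BLiN attains it, and the lower bound holds even for centralized algorithms. The main tool is a way to lower the height of any SLN while stretching its routes by at most $2k-1$.

## 2 Model and Metrics

The nodes are $V=[n]=\{1,\dots,n\}$ in order of their ids, with $n\ge16$. Intervals of nodes are written $[u,v]$, $(u,v)$, and so on. Logarithms written $\log$ are binary, and $H$ is an integer with $\ln n\le H\le n$.

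**Definition 1 (SLN and C-SLN [1]).** A function $h:V\to\mathbb R$ defines a *continuous skip list network* (C-SLN), in which $u<v$ are adjacent exactly when $h_x<\min(h_u,h_v)$ for all $x\in(u,v)$. If $h$ takes values in $[H]$, we call it an SLN *of height $H$*.

**Definition 2 (Routing and Cost).** A message always moves to the neighbor closest to its destination among those not beyond it. Let $d_h(u,v)$ be the number of hops from $u$ to $v$. For a nonnegative demand matrix $W$ with zero diagonal, let
$$\mathrm{Cost}(h,W)=\sum_{u,v}W(u,v)\,d_h(u,v).$$
The minimum cost of an SLN of height $H$ is $\mathrm{OPT}_H(W)$. Only the order of the heights matters, so $\mathrm{OPT}_n$ is the unrestricted optimum.

**Definition 3 (Algorithm).** An *algorithm* maps a vector of predictions to a random C-SLN. It is *local* if the heights are independent and the law of $h_x$ depends only on the prediction of $x$ and on global parameters such as $n$. Predictions may come from any set.

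**Definition 4 (Consistency and Robustness).** An algorithm is

- *$(\alpha,H)$-consistent* if every $W$ admits predictions with expected cost at most $\alpha\,\mathrm{OPT}_H(W)$;
- *$\beta$-robust* if the expected cost is at most $\beta\,\mathrm{OPT}_n(W)$ for every $W$ and all predictions.

Any single pair can be made adjacent, and every route has at least one hop. Hence $\beta$-robustness means exactly that $\mathbb E\,d_h(u,v)\le\beta$ for all pairs and all predictions.

Given $u<v$, call $x\in(u,v)$ *exposed* if it is at least as high as every node of $[u,x)$, or at least as high as every node of $(x,v]$. The following description of routes is essentially the one in [1].

**Lemma 1.** *The route between $u<v$, in either direction, consists of $u$, $v$ and the exposed nodes. It is a shortest monotone path between $u$ and $v$.*

*Proof.* No edge within $[u,v]$ passes over an exposed node, so every monotone path visits them all. It remains to show that consecutive members $z<z'$ of the list are adjacent.

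If $(z,z')$ is nonempty, let $y$ be a highest node in it. As $y$ is not exposed, there are nodes $a\in[u,z]$ and $a'\in[z',v]$ higher than $y$. If $h_z\le h_y$, then $a<z<a'$, so $z$ is neither $u$ nor exposed, a contradiction. Thus $h_z>h_y$, and symmetrically $h_{z'}>h_y$. ∎

Lemma 1 has two consequences. First, breaking ties between heights exposes no new node, so it lengthens no route. Second, concatenating monotone paths shows that, for a fixed network $g$ and a random network $h$,
$$\mathbb E\,d_h(u,v)\le c\ \text{ on all edges of }g\quad\Longrightarrow\quad \mathbb E\,\mathrm{Cost}(h,W)\le c\,\mathrm{Cost}(g,W).\tag{1}$$

## 3 Transforming the Optimum Static Skip List Network

### 3.1 Recalibrating the Heights

For $p:V\to\mathbb N^+$ and $u<v$, define
$$\rho_p(u,v)=\sum_{u<x<v}2^{\,p_x-\min(p_u,p_v)}.$$
We will see that an edge with small $\rho_p$ usually survives random changes to the heights. The next lemma makes $\rho_p$ small on all edges at once, using few additional levels.

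**Lemma 2.** *Let $g$ be an SLN of height $H'\ge1$, let $0<\varepsilon\le1$, and put $B=\lceil\log(2n)+H'\log(5/\varepsilon)\rceil$. There is $p:V\to[B]$ with $\rho_p(u,v)\le\varepsilon$ on every edge of $g$.*

*Proof.* Let $A_x$ contain the nodes $y$ such that $y$ and all nodes strictly between $x$ and $y$ are lower than $x$ in $g$. Process the nodes by increasing $g$, and let $p_x$ be the least positive integer with
$$\varepsilon\,2^{p_x}\ge\sum_{y\in A_x}2^{p_y}.$$
For an edge $\{u,v\}$ we have $(u,v)\subseteq A_u\cap A_v$, so $\rho_p(u,v)\le\varepsilon$.

By minimality, $2^{p_x}\le2+(2/\varepsilon)\sum_{y\in A_x}2^{p_y}$. A node belongs to $A_x$ for at most two nodes $x$ of any given height, one on each side. Let $n_i$ count the nodes of height $i$, and let $S_i=\sum_{x:\,g_x\le i}2^{p_x}$. Then
$$S_i\le2n_i+(1+4/\varepsilon)S_{i-1},\qquad S_0=0.$$
Hence $2^{p_x}\le S_{H'}\le2n(5/\varepsilon)^{H'}$ for every $x$. ∎

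### 3.2 Reducing the Height

**Theorem 1 (Height Reduction).** *Let $g$ be an SLN of height $H$, and let $k,b\ge2$ be integers. There is an SLN $g'$ of height*
$$O\big(H/b^{k-1}+kb\,(1+\log_b n)\big)$$
*such that $d_{g'}(u,v)\le2k-1$ on every edge of $g$.*

*Proof.* A binary search tree on $V$ with $D$ levels defines an SLN of height $D$: give the root height $D$, its children height $D-1$, and so on. If $u,v\in V$ and $(u,v)$ is the key set of a subtree, then $u$ and $v$ are ancestors of that subtree, so they are adjacent.

**Step 1: a tree for $g$.** Split the current interval, initially $V$, into two halves. Among the highest nodes of the interval, select in each half the one nearest the middle, if there is one. Put these one or two nodes at the top and recurse on the remaining intervals. Each remaining interval lies within a half or has a smaller maximum height. The resulting tree $\tau$ therefore has $D=O(H+\log n)=O(H)$ levels, and no child is higher than its parent in $g$.

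Let $\{u,v\}$ be an edge of $g$ with $v>u+1$, and let $z\in(u,v)$ be the lowest common ancestor of the nodes of $(u,v)$. The subtree of $z$ is an interval containing $(u,v)$. It contains neither $u$ nor $v$, since both are higher than $z$ in $g$. So its key set is exactly $(u,v)$, and we say that $z$ *owns* the edge. Edges $\{u,u+1\}$ exist in every SLN and need no attention.

**Step 2: pieces.** The *rank* of a node is $\lfloor\log_b s\rfloor$, where $s$ is the size of its subtree. A node is *unary* if exactly one of its children has the same rank as it does. Following these children partitions the unary nodes into maximal downward paths. Cut each path, from the top, into *pieces* of $b^{k-1}$ nodes, the last of which may be shorter. The *exit* of a piece is the same-rank child of its last node.

Fix a piece, and let $(l_0,r_0)$ be the key set of the subtree of its first node, allowing $l_0=0$ and $r_0=n+1$. Let $l_1<\dots<l_s$ be its nodes to the left of the exit, and $r_1>\dots>r_t$ those to the right. The subtree of the exit has key set $(l_s,r_t)$. Every edge owned by a node of the piece has the form $\{l_i,r_j\}$.

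**Step 3: rebuilding.** We replace each piece by another search tree on the same nodes, and reattach the subtrees hanging from it in the corresponding gaps. This leaves unchanged the key set below every node outside the piece, so the replacements do not interfere with each other. We use the following gadget.

*Let $y_0<\dots<y_s$ with $1\le s\le b^q$. The nodes $y_1,\dots,y_{s-1}$ can be arranged in at most $qb$ levels, at the top of a subtree with key set $(y_0,y_s)$, so that each has an increasing path of at most $q$ edges to $y_s$.*

For $q=0$ there is nothing to arrange. For $q\ge1$, mark those of $y_1,\dots,y_{s-1}$ whose index is a multiple of $b^{q-1}$. There are fewer than $b$ marks. Put the first at the root, and make each later mark the right child of the previous one. The right subtree of a mark $y_j$ then has key set $(y_j,y_s)$, so $y_j$ is adjacent to $y_s$. Recurse with $q-1$ on the segments delimited by $y_0$, the marks and $y_s$. Every unmarked node reaches the next mark, or $y_s$, within $q-1$ edges, which proves the claim.

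To rebuild the piece, put $l_s$ at the root and $r_t$ as its right child, omitting either if its index is $0$. Arrange $l_1,\dots,l_{s-1}$ to the left of $l_s$ by the gadget with $q=k-1$. Arrange $r_1,\dots,r_{t-1}$ to the right of $r_t$ by its mirror image. Let $g'$ be the SLN of the final tree.

Every $l_i\in V$ reaches $l_s$ within $k-1$ increasing edges. This includes $l_0$, which equals or is adjacent to $l_s$. Likewise, $r_t$ reaches every $r_j\in V$ within $k-1$ edges. Since $(l_s,r_t)$ remains the key set of a subtree, each edge $\{l_i,r_j\}$ is replaced by an increasing path of length at most $2k-1$. Edges owned by non-unary nodes are retained. Lemma 1 now bounds $d_{g'}$.

**Step 4: the new height.** The new path from the root to a node meets the same pieces and non-unary nodes as the old path. There are at most $1+\log_b n$ ranks.

Within rank $i$, the old path has at most $b-1$ nodes with two children of rank $i$. Indeed, each has an off-path subtree of size at least $b^i$, and these subtrees are disjoint and lie in a subtree of size less than $b^{i+1}$. At most one node of rank $i$ on the path has no child of rank $i$. So the path has at most $b$ non-unary nodes per rank.

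A piece that the old path leaves through its exit contributes at most two nodes to the new path. At most $D/b^{k-1}$ such pieces have full length. Each shorter one is followed by a non-unary node of the same rank, so there are at most $b$ of them per rank.

In any other piece that it meets, the old path ends or drops to a lower rank. This happens at most once per rank and contributes at most $2+(k-1)b\le kb$ nodes. In total, the new path has at most $2D/b^{k-1}+(k+3)b(1+\log_b n)$ nodes. ∎

## 4 Biased Skip List Networks

We change only the initialization procedure of [1], using a capped form of the height rule of randomized biased skip lists [2].

**Algorithm 1 (BLiN).** The algorithm has an integer parameter $B$. Let $T=B+\lceil\log n\rceil$. A node $x$ with prediction $p_x\in[B]$ tosses a fair coin until the first tail, counts the number $G_x$ of heads, and sets
$$h_x=\min(p_x+G_x,\;T).$$

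For every integer $t\le T$,
$$\Pr[h_x\ge t]=\min(1,2^{p_x-t}).\tag{2}$$

**Theorem 2 (Expected Routing Path Length).** *For all predictions $p$ and all $u<v$, with $\rho=\rho_p(u,v)$,*
$$\mathbb E\,d_h(u,v)\le1+\rho\qquad\text{and}\qquad\mathbb E\,d_h(u,v)\le6+4\log\max(\rho,1).$$
*In particular, BLiN is $(4T+2)$-robust.*

*Proof.* Let $a=\min(p_u,p_v)$. An exposed node has height at least $\min(h_u,h_v)\ge a$. Lemma 1 and (2) give the first bound.

For the second, reveal $h_u$ and then scan $x=u+1,\dots,v-1$. Let $M$ be the largest height revealed before $x$. Call $x$ a *hit* if $M<T$ and $h_x\ge M$, and a *rise* if $h_x>M$. By (2), given the past, a hit is a rise with probability at least $1/2$. So the expected number of hits is at most twice the expected number of rises.

The rises have distinct integer heights above $a$. With $r=\max(\rho,1)$, their expected number is at most
$$\sum_{j\ge1}\Pr\big[\exists x\in(u,v):h_x\ge a+j\big]\le\sum_{j\ge1}\min(1,r2^{-j})\le1+\log r.$$
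The same holds for the scan from $v$ towards $u$.

An exposed node is a hit in one of the two scans or has height $T$. The expected number of nodes of height $T$ is at most $n2^{B-T}\le1$. Thus $\mathbb E\,d_h(u,v)\le1+4(1+\log r)+1$. Robustness follows from $\rho\le n2^{B-1}\le2^{T-1}$. ∎

**Theorem 3 (Maximum Degree and Longest Route).** *For all predictions, every degree in BLiN is at most $2T$. For each fixed $c>0$, all routes have length $O(T)$ with probability at least $1-n^{-c}$.*

*Proof.* The neighbors on one side of a node have distinct heights, which gives the degree bound.

Consider the $2n$ scans that start at a node and run to one end of $V$. Each has fewer than $T$ rises. Let $m=4T+\lceil8(c+2)\ln n\rceil$. Since each hit is conditionally a rise with probability at least $1/2$, a given scan has $m$ or more hits with probability at most
$$\Pr[\mathrm{Bin}(m,1/2)\le m/4]\le e^{-m/8},$$
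by Hoeffding's inequality. The probability that $m$ or more nodes have height $T$ is at most $\binom nm n^{-m}\le1/m!\le e^{-m/8}$. Hence all routes have length at most $3m$, except with probability $(2n+1)e^{-m/8}\le n^{-c}$. ∎

## 5 Learning-Augmented Skip List Networks

We begin with the lower bounds and then show that they are attained. Put
$$\lambda=\frac H{\ln n},\qquad L=\frac{\ln n}{1+\ln\lambda},\qquad \ell=\frac HL,\qquad \Psi_k=L\,\ell^{1/k}.$$
Our assumptions on $n$ and $H$ give $1\le L\le\ln n$, $\ \lambda\le\ell\le\lambda^2$ and $\lambda^L\le n$. Note that $\Psi_1=H$, and that $\Psi_k\ge L(1+\frac{\ln\lambda}k)\ge\frac{\ln n}k$.

### 5.1 Lower Bounds

Suppose that all heights are distinct. Call $y\ne x$ an *ancestor* of $x$ if $y$ is the highest node of the closed interval between them. These are the ancestors in the binary search tree obtained by recursively taking the highest node as the root. Let $\mathrm{dep}(x)$ be their number.

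By Lemma 1, each interior node of a route is an ancestor of one of its ends. Also, each ancestor of $x$ lies on the route from $x$ to $1$ or to $n$, so
$$\mathrm{dep}(x)\le d_h(1,x)+d_h(x,n).\tag{3}$$

**Lemma 3.** *Consider distinct heights on $[2m]$. Call the pairs $\{i,2m+1-i\}$, $i\in[m]$, rungs. Suppose that a fraction $\sigma$ of the rungs have routes of length at most $2k$. Then, for every integer $D\ge1$, the average depth is at least $\frac D2\big(\sigma-2kD^k/m\big)$.*

*Proof.* Call a node *shallow* if its depth is less than $D$. Take a rung with two shallow ends and a route of length at most $2k$. All nodes of this route are shallow.

The route has an edge $\{a,a'\}$ with $a\le m<a'$. The node $a$ is $m$ or an ancestor of $m$, so there are at most $D$ possibilities for it. The same holds for $a'$, using $m+1$. At most $2k-1$ other edges remain, so on one side of this edge the route has at most $k-1$ edges.

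If $y<y'$ are left neighbors of a node, then $y$ is an ancestor of $y'$. A node therefore has at most $D$ shallow left neighbors, and likewise at most $D$ shallow right neighbors. A rung is determined by either end, so the number of rungs under consideration is at most $2(D+\dots+D^k)\le2kD^k$.

At least $\sigma m-2kD^k$ rungs thus have an end of depth at least $D$. Dividing their total depth by $2m$ proves the claim. ∎

**Theorem 4.** *Every $\beta$-robust algorithm, local or not, has $\beta=\Omega(\log n)$. If it is also $(\alpha,H)$-consistent, where $k\ge1$ is a fixed integer and $\alpha<2k+1$ is fixed, then $\beta=\Omega(\Psi_k)$.*

*Proof.* Breaking ties lengthens no route, so we may assume distinct heights. By (3), $\mathbb E\,\mathrm{dep}(x)\le2\beta$ for every $x$. Every binary tree on $n$ nodes has average depth $\Omega(\log n)$, which proves the first claim.

For the second, set
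$$\delta=1-\frac{\alpha}{2k+1},\quad m=\Big\lfloor\frac\ell4\Big\rfloor,\quad J=\max\Big(1,\Big\lfloor\frac L2\Big\rfloor\Big),\quad D=\Big\lfloor\Big(\frac{\delta m}{4k}\Big)^{1/k}\Big\rfloor .$$
If $D=0$, then $\ell=O(1)$ and $\Psi_k=O(\log n)$, so the first claim suffices. Assume $D\ge1$. Then $D=\Omega(\ell^{1/k})$, and $L/4\le J\le L$.

**The demand.** A block of level $0$ is one node. A block of level $t\ge1$ is one node followed by $2m$ blocks of level $t-1$, its *children*. The first node of a block is its *port*.

A block of level $J$ has at most $(2m+1)^J\le\ell^J$ nodes. This is at most $n$: use $\ell\le H$ if $J=1$, and $\ell^J\le\lambda^{2J}\le\lambda^L$ otherwise. Place one such block in $V$.

Choose uniformly a level $t\in[J]$, then a block of level $t$, then $i\in[m]$. Let $W$ be the distribution of the pair formed by the ports of children $i$ and $2m+1-i$ of that block.

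Give each such pair of ports the height $tm+1-i$, and give all other nodes height $1$. Every demanded pair is then an edge, and no height exceeds $Jm\le H$. So $\mathrm{OPT}_H(W)=1$.

Fix predictions under which the algorithm has expected cost at most $\alpha$. By Markov's inequality, a pair drawn from $W$ has a route of length at most $2k$ with probability at least $\delta$.

**Contraction.** For a block $I$ of positive level, define a network $h^I$ on $[2m]$ by giving $j$ the height of the highest node in child $j$. If $j$ is exposed for a rung of $h^I$, then that highest node is exposed for the corresponding pair of ports. So the route of the rung is no longer than the route between the ports. Averaged over $t$, $I$ and the coins, at least a fraction $\delta$ of the rungs of $h^I$ therefore have routes of length at most $2k$.

Let $x$ be a uniformly random block of level $0$. Let $I_t$ be the block of level $t$ that contains it, and let $j_t$ be the index of $I_{t-1}$ among the children of $I_t$. Each ancestor of $j_t$ in $h^{I_t}$ supplies, through its highest node, an ancestor of $x$ in $I_t\setminus I_{t-1}$. These ancestors are all distinct. The pair $(I_t,j_t)$ is uniform, so Lemma 3 gives
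$$2\beta\ \ge\ \mathbb E\,\mathrm{dep}(x)\ \ge\ J\cdot\frac D2\Big(\delta-\frac{2kD^k}m\Big)\ \ge\ \frac{JD\delta}4=\Omega(\Psi_k).\qquad∎$$

**Theorem 5.** *Let $0\le\varepsilon\le1$ and $Q=\min\{1/\varepsilon,n/H\}$, where $1/0=\infty$. A local algorithm that is $(1+\varepsilon,H)$-consistent and $\beta$-robust has $\beta=\Omega(H\log(2Q))$, with an absolute constant.*

*Proof.* If $Q\le16$, apply Theorem 4 with $k=1$ and $\alpha=2$. Otherwise, let $K=\lfloor Q/2\rfloor$, so that $K\varepsilon\le1/2$ and $KH\le n$.

Put unit demand from node $1$ to node $i+1$ for each $i\in[H]$. The heights $g_1=H$ and $g_{i+1}=i$ make all these pairs adjacent, so $\mathrm{OPT}_H=H$. Fix predictions with expected cost at most $(1+\varepsilon)H$. Let $X_i$ be the resulting height of node $i+1$, and let
$$q_i=\Pr[\exists j<i:X_j\ge X_i].$$
On this event, $1$ and $i+1$ are not adjacent. Hence $\sum_iq_i\le\varepsilon H$.

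We now construct bad predictions. Divide $[KH]$ into $H$ consecutive groups of $K$ nodes. Give every node of group $i$ the prediction that node $i+1$ had, and give arbitrary predictions to the remaining nodes. By locality, the heights in $[KH]$ are independent, and those in group $i$ are distributed as $X_i$.

The groups before group $i$ split into $K$ copies of $(X_1,\dots,X_{i-1})$. By a union bound, the first node of group $i$ is higher than all of them with probability at least $1-Kq_i$. The same bound holds for the maximum of the first $j$ nodes of the group. These $j$ nodes are exchangeable, so the $j$-th is at least as high as every node to its left with probability at least $(1-Kq_i)/j$.

Each such node lies on the route from $1$ to $KH$. Therefore
$$\beta+1\ge\sum_{i=1}^H\sum_{j=1}^K\frac{1-Kq_i}j\ge\frac H2\ln K.\qquad∎$$

### 5.2 Matching Upper Bounds

**Theorem 6 (Main Theorem).** *Let $0<\varepsilon\le1$, and run BLiN with $B=\lceil\log(2n)+H\log(5/\varepsilon)\rceil$.*

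1. *It is $(1+\varepsilon,H)$-consistent and $O(H\log(2/\varepsilon))$-robust.*
2. *Under any predictions, its maximum degree is always $O(H\log(2/\varepsilon))$. With high probability, so is the length of its longest route.*
3. *Every $W$ has ideal predictions $p$ such that any predictions $\hat p$, with error $\eta=\max_x|\hat p_x-p_x|$, give expected cost at most $(1+\varepsilon+13\eta)\,\mathrm{OPT}_H(W)$.*

*In particular, for $H=O(\log n)$ and fixed $\varepsilon$, both the robustness and the maximum degree are $O(\log n)$.*

*Proof.* We have $T=O(H\log(2/\varepsilon))$, so Theorems 2 and 3 give robustness and part 2.

Let $g$ attain $\mathrm{OPT}_H(W)$, and obtain $p$ from Lemma 2. Under $p$, Theorem 2 shows that every edge of $g$ has expected route length at most $1+\varepsilon$. By (1), this proves consistency, and also part 3 for $\eta=0$.

If $\eta\ge1$, every edge of $g$ has $\rho_{\hat p}\le4^\eta\rho_p\le4^\eta$. By Theorem 2, its expected route length is at most $6+8\eta\le1+13\eta$. Apply (1) again. ∎

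The ideal predictions here are the recalibrated optimal heights. The proof of Lemma 2 computes them in polynomial time from an optimum, for which [1] gives a dynamic program.

**Theorem 7 (Optimal Trade-offs).**

1. *For $0\le\varepsilon\le1$, the best robustness of a local $(1+\varepsilon,H)$-consistent algorithm is $\Theta\big(H\log(2\min\{1/\varepsilon,n/H\})\big)$.*
2. *Fix an integer $k\ge1$ and $\alpha\in(2k-1,2k+1)$. The best robustness of an $(\alpha,H)$-consistent algorithm, local or not, is $\Theta(\Psi_k)$. BLiN attains it with maximum degree $O(\Psi_k)$.*

*Proof.* The lower bounds are Theorems 5 and 4, respectively.

For part 1, use Theorem 6 when $\varepsilon\ge H/n$. Otherwise, use the rule of LASLiN with predictions in $[H]$. It only breaks ties, so it is $(1,H)$-consistent. Suppose that $n_i$ nodes of $(u,v)$ have prediction $i$. An exposed node is a left-to-right or right-to-left maximum among the nodes of $(u,v)$ that share its prediction. The $j$-th such node in a given direction is a new maximum with probability $1/j$. By concavity,
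$$\mathbb E\,d_h(u,v)\le1+2\sum_{i=1}^H\big(1+\ln(1+n_i)\big)=O\big(H\log(2n/H)\big).$$

For part 2, the case $k=1$ follows from Theorem 6. For $k\ge2$, apply Theorem 1 to an optimum $g$ with $b=\lceil2\ell^{1/k}\rceil$. Then $H/b^{k-1}\le\Psi_k$. Also $\ln b=\Omega(1+\ln\lambda)$, so $1+\log_b n=O(L)$. Hence $g'$ has height $O(\Psi_k)$, a bound independent of $W$. By (1), its cost is at most $(2k-1)\mathrm{OPT}_H(W)$.

Apply Lemma 2 to $g'$ with $\varepsilon=\min\{1,\frac{\alpha}{2k-1}-1\}$. This gives predictions in $[B]$ with $B=O(\Psi_k+\log n)=O(\Psi_k)$. By Theorem 2 and (1), their expected cost is at most $\alpha\,\mathrm{OPT}_H(W)$. Theorems 2 and 3 bound the robustness and the degree. ∎

For fixed $\alpha\in(2k-1,2k+1)$, part 2 specializes as follows.

| Height of the optimum | Best robustness |
|---|---|
| $\Theta(\log n)$ | $\Theta(\log n)$ |
| $\Theta(\log^c n)$, fixed $c>1$ | $\Theta\big((\log n)^{1+(c-1)/k}/(\log\log n)^{1-1/k}\big)$ |
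| unrestricted | $\Theta(n^{1/k})$ |

We do not claim a tight bound at the breakpoints $\alpha=3,5,\dots$. The lower bounds apply to C-SLNs with the routing of Definition 2, not to arbitrary overlay topologies.

## 6 Related Work

**Skip list networks.** The model, C-SLNs and LASLiN are due to Dallot et al. [1], who build on the skip list networks of Avin, Salem and Schmid [3]. They prove an $\Omega(\log n/\log\log n)$ lower bound for demand-oblivious overlays of polylogarithmic degree, and they study smoothness experimentally. One version of their paper also matches demand-oblivious performance under bad predictions, for the special case of very sparse demands and binary predictions. Our results hold for all demands.

**Biased search structures.** Adding a geometric variable to a logarithmic weight is the idea of Bagchi, Buchsbaum and Goodrich [2]. The logarithmic bound in Theorem 2 is a routing analogue of the weighted finger search bounds for biased skip lists and for the treaps of Seidel and Aragon [4]. Bose, Douïeb, Iacono and Langerman [5] turn a static search tree into weights whose finger bound matches its pairwise distances up to a constant. Lemma 2 is in that spirit, but handles tied heights and yields the factor $1+\varepsilon$ with a controlled range of weights.

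**Height reduction.** The gadget in Theorem 1 is the standard construction trading $k$ hops against $kn^{1/k}$ load on a line; see Dinitz, Elkin and Solomon [6] for tight bounds of that kind. Bose and Douïeb [7] lower the height of a search tree while controlling distances from the root. Theorem 1 controls the routes between all pairs.

**Learning-augmented algorithms.** Zeynali, Kamali and Hajiesmaili [8] and Fu et al. [9] give consistent and robust skip lists for searches from a single source. Goyal, Sridhar and Zheng [10] make biased dictionaries robust by bounding the weights from below. The bounded prediction range of BLiN plays the same role.
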